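# The Limits of Postselection in Asymmetry Conversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamaguchi and Tajima recently found the optimal rate $R$ at which channels covariant under a compact Lie group convert copies of one finite-dimensional state into copies of another. Their formula involves a continuum of quantum Fisher information (QFI) matrices. We determine how far this rate can be raised when the protocol may fail and announce its failure, the trace-distance error being required to vanish on success. If the success probability stays bounded away from zero, the rate remains $R$. If it tends to zero subexponentially, however slowly, the rate becomes $R_{\rm RLD}$, which is determined by the right logarithmic derivative (RLD) QFI alone. Both rates vanish unless every symmetry of the input is a symmetry of the target. Under that condition, and for sufficiently small error $\epsilon$, the best success probability at a rate strictly between $R$ and $R_{\rm RLD}$ is asymptotically confined between two powers of $\epsilon$. Above $R_{\rm RLD}$ it is exponentially small in the number of copies. The gain $R_{\rm RLD}/R$ is unbounded already for full-rank qubit clocks. In the subexponential regime, clocks with bound asymmetry and a common period become reversibly interconvertible, but they still yield no pure clocks at a positive rate.

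## I. Introduction

A conversion rate measures a resource only relative to the protocols that are allowed. One of the simplest ways to enlarge that class is to let a protocol abort. It is then natural to ask which limitations of the deterministic theory survive, and how much success probability must be given up to remove the others.

For the resource theory of asymmetry [3], the deterministic theory is now complete. Yamaguchi and Tajima [1], extending the pure-state theory of Ref. [2], found the optimal rate between arbitrary finite-dimensional states for every compact Lie group. The rate is set by a one-parameter family of metric adjusted quantum geometric tensors, or equivalently of QFI matrices. No fixed finite subfamily suffices. The interplay between members of the family makes conversion irreversible in general and allows one state to activate another.

Much less is known about heralded conversion. Gour and Spekkens [3] studied single-copy probabilistic conversion of pure states. Chiribella, Yang and Yao [4] showed that postselection allows superreplication of pure clocks, and that it gives no advantage when the group acts irreducibly on the span of the inputs. Calsamiglia *et al.* [5] computed its effect on phase estimation with dephased qubits. Marvian [6] introduced the RLD QFI of a clock as the *purity of coherence* and showed that it cannot increase on average. Monotonicity on average, however, leaves room for a gain of $1/p$ on a branch of probability $p$. Regula and Lami [7] obtained reversibility from probabilistic protocols in a broad class of resource theories. They use asymptotically resource-nongenerating operations and the regularized relative entropy, which vanishes for compact-group asymmetry [8].

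Here we find the heralded rate for all finite-dimensional states and all compact Lie groups, both when the success probability is bounded below and when it vanishes subexponentially. In the first case the rate of Ref. [1] cannot be improved at all. In the second, the whole family of constraints is replaced by its RLD endpoint.

Three consequences follow in the subexponential regime. The purity of coherence becomes the exact exchange rate between bound-asymmetric clocks of equal period. The activation of clocks found in Ref. [1] disappears. We also obtain a criterion for which states, pure or mixed, can be replicated at a rate above one.

The proof has three new ingredients. The first is an operator identity showing that postselection barely changes the RLD QFI. The second is a quantitative uncertainty principle that protects every other member of the family against postselection with constant probability. The third is a bounded invariant filter that removes those other constraints in the Gaussian limit of Ref. [1].

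## II. Preliminaries

### A. Heralded conversion

Let $U$ and $U'$ be continuous unitary representations of a compact Lie group $G$ on finite-dimensional spaces $\mathcal H$ and $\mathcal H'$. Write $\mathcal U_g=U(g)(\cdot)U(g)^\dagger$, and define $\mathcal U'_g$ likewise. The input is a state $\rho$ on $\mathcal H$ and the target is a state $\sigma$ on $\mathcal H'$. Let $\mathrm{Sym}(\rho)=\{g:\mathcal U_g(\rho)=\rho\}$. The *symmetry-subgroup condition* is $\mathrm{Sym}(\rho)\subset\mathrm{Sym}(\sigma)$.

A *covariant operation* from $n$ to $m$ copies is a completely positive, trace-nonincreasing map $\mathcal E$ with $\mathcal E\circ\mathcal U_g^{\otimes n}=\mathcal U_g'^{\otimes m}\circ\mathcal E$ for all $g$. It is the successful branch of a covariant instrument. Its success probability and output are
$$p=\operatorname{Tr}\mathcal E(\rho^{\otimes n}),\qquad \omega=\mathcal E(\rho^{\otimes n})/p ,$$
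and its error is $\frac12\|\omega-\sigma^{\otimes m}\|_1$.

Let $p_n^*(r,\epsilon)$ be the supremum of $p$ over covariant operations with $m=\lfloor rn\rfloor$ and error at most $\epsilon$. It is zero if there is no such operation. Rates in this paper count the outputs of a successful run; they are not expected yields.

### B. Quantum Fisher information and its RLD endpoint

Fix a basis of the Lie algebra, with Hermitian generators $X_i$ on $\mathcal H$ and $X_i'$ on $\mathcal H'$. For $z\in\mathbb C^{\dim G}$, put $X_z=\sum_iz_iX_i$, so that $X_z^\dagger=X_{\bar z}$. Let $\rho=\sum_a\mu_a|a\rangle\langle a|$ and $D=[X_z,\rho]$. The QFI family of Ref. [1] and the RLD QFI are the quadratic forms
$$F^q_\rho(z)=\sum_{a,b}\frac{|D_{ab}|^2}{q\mu_a+(1-q)\mu_b}\quad(0<q<1),\qquad J_\rho(z)=\sum_{a,b}\frac{|D_{ab}|^2}{\mu_a}. \tag{1}$$
We use $0/0=0$ and $x/0=\infty$ for $x>0$. Thus $J_\rho(z)$ is finite exactly when $X_z$ maps the support of $\rho$ into itself. The metric adjusted quantum geometric tensor is $q(1-q)F^q_\rho$.

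Three properties follow term by term:
$$qF_\rho^q(z)\uparrow J_\rho(z)\quad\text{as }q\uparrow1, \tag{2}$$
$$F^q_\rho(z_1+z_2)\le \frac{J_\rho(z_1)}{q}+\frac{J_\rho(\bar z_2)}{1-q}, \tag{3}$$
$$q(1-q)F^q_\rho(z)\le \|X_z\|_2^2 . \tag{4}$$
For Eq. (3), use $|x+y|^2/(s+t)\le|x|^2/s+|y|^2/t$ and $J_\rho(\bar z)=\sum_{a,b}|D_{ab}|^2/\mu_b$.

Define
$$R(\rho\to\sigma)=\sup\{r\ge0: F^q_\rho(z)\ge rF^q_\sigma(z)\ \text{for all }q,z\},$$
$$R_{\rm RLD}(\rho\to\sigma)=\sup\{r\ge0: J_\rho(z)\ge rJ_\sigma(z)\ \text{for all }z\},$$
with $0\cdot\infty=0$. Equation (2) gives $R\le R_{\rm RLD}$. Theorem 1 of Ref. [1] states that, under the symmetry-subgroup condition, $R$ is the optimal deterministic rate with vanishing error.

## III. Main results

**Theorem 1 (Success probability of heralded conversion).** *Suppose that $\mathrm{Sym}(\rho)\subset\mathrm{Sym}(\sigma)$, and fix $r>0$. There are constants $\kappa_1,\kappa_2,\kappa_3,\epsilon_0>0$, depending on $r$, the states and the representations, such that the following hold for every $0<\epsilon\le\epsilon_0$.*

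*(i) If $r<R$, then $p_n^*(r,\epsilon)=1$ for all large $n$.*

*(ii) If $r>R$, then $\limsup_n p_n^*(r,\epsilon)\le\epsilon^{\kappa_1}$.*

*(iii) If $r<R_{\rm RLD}$, then $\liminf_n p_n^*(r,\epsilon)\ge\epsilon^{\kappa_2}$.*

*(iv) If $r>R_{\rm RLD}$, then $p_n^*(r,\epsilon)\le e^{-\kappa_3n}$ for all large $n$.*

Part (i) is the direct part of Ref. [1]. Parts (ii)–(iv) are proved in the Supplemental Material. Together they give three regimes.

| Rate | Best success probability at small error $\epsilon$ and large $n$ |
|---|---|
| $r<R$ | $1$ |
| $R<r<R_{\rm RLD}$ | $\epsilon^{\Theta(1)}$, with no decay in $n$ |
| $r>R_{\rm RLD}$ | $e^{-\Omega(n)}$ |

For a sequence $p_n\in(0,1]$, call $r$ *achievable with probabilities $(p_n)$* if there are covariant operations with $m=\lfloor rn\rfloor$ whose success probability is at least $p_n$ for large $n$ and whose error tends to zero.

**Corollary 2 (Heralded conversion rates).** *Under the symmetry-subgroup condition, the supremum of the rates achievable with probabilities $(p_n)$ is*
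$$\begin{cases}R(\rho\to\sigma)&\text{if }\inf_np_n>0,\\ R_{\rm RLD}(\rho\to\sigma)&\text{if }p_n\to0\text{ and }\ln(1/p_n)=o(n).\end{cases}$$
*If the condition fails, no positive rate is achievable with any probabilities.*

*Proof.* The first case follows from (i) and (ii), on choosing $\epsilon$ with $\epsilon^{\kappa_1}<\inf_n p_n$. In the second case, (iv) excludes $r>R_{\rm RLD}$. If $r<R_{\rm RLD}$, then (iii) gives $p_n^*(r,\epsilon)>p_n$ for each fixed small $\epsilon$ and all large $n$. A diagonal argument lets $\epsilon$ tend to zero.

Finally, suppose that $g$ fixes $\rho$ but not $\sigma$. Every output $\omega$ is fixed by $g$. Its error is therefore at least $\frac14\|\sigma^{\otimes m}-\mathcal U_g'(\sigma)^{\otimes m}\|_1$, which tends to $\frac12$. ∎

We call the second case of Corollary 2 the *subexponential regime*.

## IV. Reversibility and replication

### A. Quantum clocks

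For $G=U(1)$ with Hamiltonian $H$, the number $J_\rho:=J_\rho(1)$ is the purity of coherence [6]. It is additive on tensor products. It is finite exactly when the support projector of $\rho$ commutes with $H$. For asymmetric $\rho$, this is the criterion for bound asymmetry in Ref. [1].

**Corollary 3.** *Let $G=U(1)$, let $\sigma$ be asymmetric, and assume the symmetry-subgroup condition. In the subexponential regime, the optimal rate is $J_\rho/J_\sigma$ if $J_\rho<\infty$, and it is infinite if $J_\rho=\infty$.*

This is Corollary 2 for a one-dimensional group. It has three implications in that regime.

- Any two bound-asymmetric clocks of equal period are reversibly interconvertible. Deterministic reversibility requires proportionality of the entire QFI family [1].
- Bound asymmetry persists, because a pure asymmetric target has $J_\sigma=\infty$.
- The rate is additive over inputs that each satisfy the symmetry-subgroup condition. Such inputs therefore cannot activate one another.

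### B. Replication, and inputs for which postselection is useless

**Corollary 4.** *Let $G$ be any compact Lie group, and consider the subexponential regime.*

*(a) The optimal rate from $\rho$ to itself is infinite if every $X_z$ that maps the support of $\rho$ into itself commutes with $\rho$. Otherwise it is one.*

*(b) If the $X_i$ and the identity span all Hermitian operators on $\mathcal H$, then $R_{\rm RLD}(\rho\to\sigma)=R(\rho\to\sigma)$ for every target.*

*Proof.* (a) For $r>1$, the inequality $J_\rho\ge rJ_\rho$ holds exactly when $J_\rho$ takes only the values $0$ and $\infty$.

(b) Given $q$ and $z$, choose $z_1$ such that, up to a multiple of the identity,
$$(X_{z_1})_{ab}=\frac{q\mu_a}{q\mu_a+(1-q)\mu_b}(X_z)_{ab}.$$
With $z_2=z-z_1$, Eq. (3) is an equality for $\rho$. Applying Eq. (3) to $\sigma$ shows that $J_\rho\ge rJ_\sigma$ implies $F^q_\rho(z)\ge rF_\sigma^q(z)$. ∎

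Part (a) extends to mixed states the contrast between pure clocks and spin coherent states found in Ref. [4]. Part (b) is consistent with the result of Kazi and Marvian [9] that the RLD QFI governs deterministic $SU(2)$-covariant conversion of qubits.

### C. Example: noisy qubit clocks

Take $H=|1\rangle\langle1|$ and $\tau_s=\frac12(I+s\sigma_x)$ with $0<s<1$, where $\sigma_x$ is the Pauli matrix. Then
$$F^q_{\tau_s}=\frac{s^2}{1-s^2(1-2q)^2},\qquad J_{\tau_s}=\frac{s^2}{1-s^2}.$$
For $s>s'$,
$$R(\tau_s\to\tau_{s'})=\frac{s^2}{s'^2},\qquad R_{\rm RLD}(\tau_s\to\tau_{s'})=\frac{s^2}{s'^2}\cdot\frac{1-s'^2}{1-s^2}.$$
The gain diverges as $s\to1$. For $s=0.99$ and $s'=0.5$, the rate rises from about $3.9$ to about $148$. In the reverse direction the two rates coincide. The value $1/(nJ_{\tau_s})$ is also the mean-square error that Ref. [5] obtains by filtering within typical spin sectors.

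The exponential bound in Theorem 1(iv) cannot be improved in order. Attach a flag qubit with zero Hamiltonian and let
$$\rho=\tfrac12\tau_s\otimes|0\rangle\langle0|+\tfrac14I\otimes|1\rangle\langle1|.$$
Then $R_{\rm RLD}(\rho\to\tau_s)=\frac12$. Postselecting every flag on $0$ achieves rate one, without error, with probability $2^{-n}$.

## V. Proof sketch

### A. Converse part

The success effect of a covariant operation commutes with all collective generators. This allows us to bound the RLD QFI of the output by conditional expectations of two sums of single-copy observables. Conditioning on an event of probability $p$ moves such a sum by at most $O(\sqrt{n\ln(1/p)})$, which gives (iv).

For (ii), we attach to a violated QFI inequality one fluctuation operator on the purified input and one on the output. Postselection increases the norms of polynomials in the first by at most a factor $p^{-1/2}$, whatever their degree. The second has nearly Gaussian moments, and the commutator of the two is fixed by covariance. At degree of order $\ln(1/\epsilon)$, these facts are incompatible unless $p$ is at most a power of $\epsilon$. The argument is a finite-degree analogue of Hardy's uncertainty principle [10].

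### B. Direct part

Quantum local asymptotic normality (QLAN) replaces the input by a Gaussian shift model, which we purify. Invariant filters can prepare nearly any state on the modes generated by the invariant observables. This is the Reeh–Schlieder property, in the form given by Araki's theory of real subspaces [11]. We prepare a strongly squeezed state on these modes, after which only the RLD constraint remains. A moment construction shows that accuracy $\epsilon$ costs only a power of $\epsilon$ in success probability. The Gaussian conversion theorem of Ref. [1] completes the protocol.

## VI. Conclusion

For finite-dimensional states and compact Lie groups, the rate of Ref. [1] is optimal among all protocols with vanishing error and success probability bounded below. Once that probability vanishes subexponentially, the RLD QFI alone sets the rate, subject to the same symmetry-subgroup condition.

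We have not matched the exponents $\kappa_1$ and $\kappa_2$, and Theorem 1 does not cover the boundary rates $r=R$ and $r=R_{\rm RLD}$. The optimal rate at a prescribed exponentially small success probability also remains open.

---

# Supplemental Material

We write $\|\cdot\|$ for the operator or vector norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For a measure, $\|\nu\|$ is its total variation. The sum of a single-copy operator $O$ over $n$ copies is $O^{[n]}$. Constants denoted $C$ may change between occurrences and never depend on $n$, $k$ or $\epsilon$.

## A. Quoted results and a moment lemma

### 1. Results of Yamaguchi and Tajima

Theorem and lemma numbers in brackets refer to the Supplemental Material of Ref. [1]. Let $g(\theta)$ be exponential coordinates on $G$, so that $U(g(\theta))=e^{iX_\theta}$.

**Fact A.1 (QFI near i.i.d. states [Theorem B.4]).** *Fix $q$ and $z$. There is a nondecreasing function $h$, with $h(\epsilon)\to0$ as $\epsilon\to0$, such that for every $m$,*
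$$\tfrac12\|\omega-\sigma^{\otimes m}\|_1\le\epsilon\quad\Longrightarrow\quad F^q_\omega(z)\ge m\bigl(F^q_\sigma(z)-h(\epsilon)\bigr).$$

A *Gaussian shift model* is a family $\Phi_u=e^{iK(u)}\Phi e^{-iK(u)}$ with $u\in\mathbb R^{\dim G}$. Here $\Phi$ is a centered Gaussian state of finitely many modes, and $K(u)$ is a real linear combination of quadratures that is linear in $u$. We extend $K$ complex-linearly. The logarithmic derivatives of such a model are linear in the quadratures [1, Part II]. By the Cauchy–Schwarz inequality, its QFI is therefore
$$F^q_\Phi(z)=\max_{\ell\neq0}\frac{|[\ell^\dagger,K(z)]|^2}{(1-q)\operatorname{Tr}\Phi\ell^\dagger\ell+q\operatorname{Tr}\Phi\ell\ell^\dagger}, \tag{A.1}$$
where $\ell$ ranges over complex linear combinations of quadratures and the commutator is a scalar.

**Fact A.2 (QLAN [Theorem C.3, Lemma C.5]).** *Let $\tau$ be a state that is not maximally mixed. There is a Gaussian shift model $\Phi^\tau_u$ with $F^q_{\Phi^\tau}=F^q_\tau$ for all $q$. For each $r>0$ and $0<\gamma<1/12$, there are $u$-independent channels in both directions between $\mathcal U_{g(u/\sqrt n)}(\tau)^{\otimes\lfloor rn\rfloor}$ and $\Phi^\tau_{\sqrt r u}$ whose trace-norm errors tend to zero uniformly for $|u|\le n^\gamma$.*

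**Fact A.3 (Gaussian conversion [Theorem C.4]).** *A $u$-independent channel maps one Gaussian shift model $\Phi_u$ exactly to another, $\Phi'_u$, if and only if $F^q_\Phi\ge F^q_{\Phi'}$ for all $0<q<1$.*

**Fact A.4 (Localization [Lemma C.6], from Ref. [2]).** *For $0<\gamma'<1/2$, there is a measurement on $\lceil n^{1-\gamma'}\rceil$ copies of $\mathcal U_g(\rho)$, with outcome $\hat g\in G$, that has the following property. With probability tending to one uniformly in $g$, we have $\mathcal U_g(\rho)=\mathcal U_{g(\theta)\hat g}(\rho)$ for some $|\theta|\le n^{-1/2+\gamma'}$.*

### 2. Measures with prescribed moments

The next lemma lets us imitate polynomials in fluctuation operators by bounded operators. It is used in both Sections C and D.

**Lemma A.5.** *Fix $N\ge1$, and let $k\ge1$ and $0\le j\le k$.*

*(a) For $\varrho>0$ and a symmetric tensor $f\in(\mathbb C^N)^{\otimes j}$, there is a complex measure $\nu$ on $[-\varrho,\varrho]^N$ such that*
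$$\|\nu\|\le (9^NN)^k\varrho^{-j}\|f\|,\qquad \int\xi^{\otimes d}\,d\nu=\delta_{dj}f\quad(0\le d\le2k).$$

*(b) Fix a real-linear map $\iota$ from $\mathbb R^N$ to a Hilbert space, and constants $C_0\ge1$ and $\delta>0$. The following holds for every sufficiently small $\eta>0$, uniformly in $k$ and $j$. If $\varrho=\eta\sqrt k$ and $\nu$ is a measure on $[-\varrho,\varrho]^N$ with $\|\nu\|\le C_0^k\varrho^{-j}$, then*
$$\sum_{d>k+j}\frac1{\sqrt{d!}}\Bigl\|\int\iota(\xi)^{\otimes d}\,d\nu\Bigr\|\le\frac{\delta^k}{\sqrt{j!}} .$$

*Proof.* (a) By Bernstein's growth inequality [12], a polynomial of degree at most $2k$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^{2k}\le9^k$ on the unit disc. Apply this in each variable, and then use Cauchy's estimate. On polynomials of total degree at most $2k$, with the supremum norm of the cube, the functional that extracts the coefficient of a given monomial of degree $j$ then has norm at most $9^{Nk}\varrho^{-j}$.

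By the Hahn–Banach and Riesz theorems, this functional is represented by a measure of the same norm. Sum these measures over the at most $N^j$ monomials of degree $j$, weighting each by the corresponding entry of $f$.

(b) Choose $C_1\ge1$ with $\|\iota(\xi)\|\le C_1\varrho$ on the cube. Write $d=j+i$ with $i>k$. We have $d!\ge j!\,i!$ and $k^i/i!\le e^i$. The sum is therefore at most
$$\frac{(C_0C_1)^k}{\sqrt{j!}}\sum_{i>k}(C_1\eta\sqrt e)^i .$$
It suffices to take $C_1\eta\sqrt e\le\min\{1/2,\ \delta/(C_0C_1)\}$. ∎

## B. Converse part: rates above $R_{\rm RLD}$

**Proposition B.1.** *Suppose that $J_\rho(z)<\infty$. There is a constant $\Delta>0$, depending only on $\rho$ and $X_z$, such that every covariant operation on $n$ copies, with success probability $p>0$ and output $\omega$, satisfies*
$$J_\omega(z)\le nJ_\rho(z)+\Delta\sqrt{n\ln(1/p)}.$$

*Proof.* Put $X=X_z$ and $Y=\rho^{-1/2}X\rho^{1/2}$, with the inverse taken on the support. Since $X$ preserves the support, $X\rho^{1/2}=\rho^{1/2}Y$. Write $\rho_n=\rho^{\otimes n}$, $\mathbf X=X^{[n]}$ and $\mathbf Y=Y^{[n]}$, and set
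$$\mathbf B=\mathbf Y\rho_n^{1/2}-\rho_n^{1/2}\mathbf X .$$
Then $\mathbf X\rho_n^{1/2}=\rho_n^{1/2}\mathbf Y$ and $\rho_n^{1/2}\mathbf B=[\mathbf X,\rho_n]$. For $n=1$, we have $\operatorname{Tr}\mathbf B^\dagger\mathbf B=J_\rho(z)$.

Apply $\mathcal E$ to each entry of the positive block matrix
$$\begin{pmatrix}\rho_n&\rho_n^{1/2}\mathbf B\\ \mathbf B^\dagger\rho_n^{1/2}&\mathbf B^\dagger\mathbf B\end{pmatrix}.$$
By covariance, the top row becomes $p\omega$ and $p[X_z'^{[m]},\omega]$. Positivity forces the range of this commutator into the support of $\omega$. Taking the trace of the Schur complement gives
$$pJ_\omega(z)\le\operatorname{Tr}\Theta\,\mathbf B^\dagger\mathbf B,\qquad \Theta=\mathcal E^*(I). \tag{B.1}$$

The effect $\Theta$ satisfies $0\le\Theta\le I$ and commutes with $\mathbf X$ and $\mathbf X^\dagger$. Expand
$$\mathbf B^\dagger\mathbf B=\rho_n^{1/2}\mathbf Y^\dagger\mathbf Y\rho_n^{1/2}-\rho_n\mathbf X^\dagger\mathbf X-\mathbf X^\dagger\mathbf X\rho_n+\mathbf X^\dagger\rho_n\mathbf X .$$
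Cyclicity of the trace gives
$$\operatorname{Tr}\Theta\rho_n\mathbf X^\dagger\mathbf X=\operatorname{Tr}\Theta\mathbf X\rho_n\mathbf X^\dagger=\operatorname{Tr}\Theta\rho_n^{1/2}\mathbf Y\mathbf Y^\dagger\rho_n^{1/2}$$
and $\operatorname{Tr}\Theta\mathbf X^\dagger\rho_n\mathbf X=\operatorname{Tr}\Theta\mathbf X\mathbf X^\dagger\rho_n$. Hence
$$\operatorname{Tr}\Theta\,\mathbf B^\dagger\mathbf B=\operatorname{Tr}\bigl(\rho_n^{1/2}\Theta\rho_n^{1/2}\,[Y^\dagger,Y]^{[n]}\bigr)+\operatorname{Tr}\bigl(\Theta\rho_n\,[X,X^\dagger]^{[n]}\bigr). \tag{B.2}$$
This is a noncommutative form of the classical identity between Fisher information and mean observed information. For $n=1$ and $\Theta=I$, it reads
$$J_\rho(z)=\operatorname{Tr}\rho[Y^\dagger,Y]+\operatorname{Tr}\rho[X,X^\dagger]. \tag{B.3}$$

Both collective observables in Eq. (B.2) are Hermitian. In the state $\rho_n$, each is distributed as a sum of $n$ bounded i.i.d. variables. After division by $p$, each term of Eq. (B.2) is the mean of that sum under a probability law that is at most $1/p$ times the original law. For the first term, this holds because $\rho_n^{1/2}\Theta\rho_n^{1/2}\le\rho_n$. For the second, it holds because $\Theta$ commutes with the spectral projectors of $[X,X^\dagger]^{[n]}$.

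Let $S$ be such a sum, with summands in an interval of length $\Delta_0$, and let $\mathbb E'$ denote the dominated law. Jensen's inequality and Hoeffding's lemma [13] give
$$t(\mathbb E'S-\mathbb ES)\le\ln(1/p)+nt^2\Delta_0^2/8\qquad(t>0).$$
Thus $\mathbb E'S\le\mathbb ES+\Delta_0\sqrt{n\ln(1/p)/2}$. Combining this with Eqs. (B.1)–(B.3) proves the claim. ∎

**Proof of Theorem 1(iv).** Since $r>R_{\rm RLD}$, some $z$ satisfies $J_\rho(z)<rJ_\sigma(z)$. In particular, $J_\rho(z)$ is finite. By Eq. (2), we can choose $q$, and then $\epsilon_0$, so that
$$2\delta:=rq\bigl(F^q_\sigma(z)-h(\epsilon_0)\bigr)-J_\rho(z)>0 .$$
For an operation with error at most $\epsilon_0$, Fact A.1, Eq. (2) and Proposition B.1 give
$$mq\bigl(F^q_\sigma(z)-h(\epsilon_0)\bigr)\le qF_\omega^q(z)\le J_\omega(z)\le nJ_\rho(z)+\Delta\sqrt{n\ln(1/p)} .$$
For large $n$, this implies $p\le\exp(-\delta^2n/\Delta^2)$. ∎

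## C. Converse part: rates above $R$

Fix $r>R$. Choose $q$ and $z$ with $F^q_\rho(z)<rF_\sigma^q(z)$. Write $X=X_z$, $X'=X'_z$, $m=\lfloor rn\rfloor$ and $\sigma_m=\sigma^{\otimes m}$.

### 1. Two fluctuation operators

On the output, let $L$ solve $[X',\sigma]=q\sigma L+(1-q)L\sigma$ and vanish on the kernel–kernel block of $\sigma$. Put
$$\alpha=\operatorname{Tr}\sigma L^\dagger L,\qquad\alpha'=\operatorname{Tr}\sigma LL^\dagger,\qquad c=\sqrt r\operatorname{Tr}\sigma[X',L^\dagger].$$
Then
$$\operatorname{Tr}\sigma L=0,\qquad F^q_\sigma(z)=(1-q)\alpha+q\alpha',\qquad c=-\sqrt r\,F^q_\sigma(z).$$

On the input, regard $\psi=\rho^{1/2}$ as a purification in Hilbert–Schmidt space, where operators on $\mathcal H$ act by left multiplication. Define an operator $w$ on this space by
$$w(O)=XO-OY,\qquad Y_{ab}=\frac{\sqrt{\mu_a\mu_b}}{q\mu_a+(1-q)\mu_b}X_{ab}.$$
Let $L_\rho$ be defined from $\rho$ and $X$ as $L$ was from $\sigma$ and $X'$. Comparing matrix entries gives
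$$w\psi=(1-q)L_\rho\rho^{1/2},\qquad w^\dagger\psi=-qL_\rho^\dagger\rho^{1/2}.$$
Hence $\langle\psi,w\psi\rangle=0$. The numbers $\beta=\|w\psi\|^2$ and $\beta'=\|w^\dagger\psi\|^2$ satisfy
$$\frac\beta{1-q}+\frac{\beta'}q=F^q_\rho(z).$$

By the Cauchy–Schwarz inequality,
$$\sqrt{\alpha\beta}+\sqrt{\alpha'\beta'}\le\sqrt{F^q_\sigma(z)F^q_\rho(z)}<|c| .$$
Choose $\alpha_1>\alpha$, $\alpha_1'>\alpha'$, $\beta_1>\beta$ and $\beta_1'>\beta'$ so that
$$\Gamma_1+\Gamma_2<|c|,\qquad\text{where }\Gamma_1=\sqrt{\alpha_1\beta_1},\quad \Gamma_2=\sqrt{\alpha_1'\beta_1'}. \tag{C.1}$$

Put $\psi_n=\psi^{\otimes n}$ and $W=w^{[n]}/\sqrt n$. With $\chi=\langle\psi,w^2\psi\rangle$, define Hermite polynomials by
$$\sum_j\frac{t^j}{j!}H_j(x)=e^{tx-\chi t^2/2}.$$
A second-order expansion on each copy shows that
$$\bigl\langle e^{sW-\chi s^2/2}\psi_n,\ e^{tW-\chi t^2/2}\psi_n\bigr\rangle\to e^{\beta\bar st}$$
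locally uniformly in $s,t\in\mathbb C$. Thus $\|H_j(W)\psi_n\|^2\to j!\beta^j$. In the same way, $\|H_j(W)^\dagger\psi_n\|^2\to j!\beta'^j$. For fixed $k$ and large $n$, we therefore have
$$\|H_j(W)\psi_n\|\le\sqrt{j!}\,\beta_1^{j/2},\qquad\|H_j(W)^\dagger\psi_n\|\le\sqrt{j!}\,\beta_1'^{\,j/2}\qquad(0\le j\le k). \tag{C.2}$$

### 2. Bounded test operators

For an operator $T$ on the output, put $\partial T=[X'^{[m]},T]/\sqrt n$. Let $\delta=\min\{1,\sqrt{\alpha_1},\sqrt{\alpha_1'}\}$. Then $\delta^k\le\alpha_1^{j/2}$ and $\delta^k\le\alpha_1'^{\,j/2}$ for $0\le j\le k$.

**Lemma C.1.** *There is a constant $C_*\ge4$ with the following property. For every $k\ge1$ and all $n\ge n_0(k)$, there are operators $T_0,\dots,T_k$ on $\mathcal H'^{\otimes m}$ such that*
$$\partial T_j=cT_{j-1}\quad(1\le j\le k),\qquad|\operatorname{Tr}\sigma_mT_0-1|\le\tfrac14,$$
*and, for $0\le j\le k$,*
$$\|\sigma_m^{1/2}T_j\|_2\le\frac{3\alpha_1^{j/2}}{\sqrt{j!}},\qquad\|T_j\sigma_m^{1/2}\|_2\le\frac{3\alpha_1'^{\,j/2}}{\sqrt{j!}},\qquad\|T_j\|\le\frac{C_*^k}{\sqrt{j!}} .$$

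*Proof.* Write $L^\dagger=L_1+iL_2$ with $L_1,L_2$ Hermitian, and put $L(\xi)=\xi_1L_1+\xi_2L_2$. For $\zeta=(-i,1)$ we have $iL(\zeta)=L^\dagger$. Define
$$G_\xi=\sqrt r\,[X',iL(\xi)],\qquad \lambda(\xi)=\operatorname{Tr}\sigma G_\xi,$$
so that $\lambda(\zeta)=c$. For real $\xi$, let
$$V_\xi=\exp\Bigl(\frac{i}{\sqrt m}L(\xi)^{[m]}+\frac12\operatorname{Tr}\sigma L(\xi)^2\Bigr).$$

Take $\varrho=\eta\sqrt k$, where $\eta\le1$ will be fixed below. Let $\nu$ be the measure of Lemma A.5(a) for $f=\zeta^{\otimes k}$, and define
$$T_j=c^{\,j-k}\,\partial^{\,k-j}\!\int V_\xi\,d\nu,\qquad \nu_j=(\lambda/c)^{k-j}\nu .$$
The relation $\partial T_j=cT_{j-1}$ is immediate. The moments of $\nu$ give
$$\int\xi^{\otimes d}\,d\nu_j=\delta_{dj}\zeta^{\otimes j}\quad(d\le k+j),\qquad\|\nu_j\|\le C_0^k\varrho^{-j}, \tag{C.3}$$
where $C_0$ does not depend on $\eta$.

Now let $n\to\infty$ with $k$ fixed. On one copy, put $V=e^{iL(\xi)/\sqrt m}$. Uniformly for bounded $\xi$ and bounded complex $t$,
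$$e^{tX'/\sqrt n}Ve^{-tX'/\sqrt n}=V\bigl(I+tG_\xi/m+o(1/m)\bigr)=\bigl(I+tG_\xi/m+o(1/m)\bigr)V .$$
Hence $e^{t\partial}V_\xi=V_\xi Z=Z'V_\xi$, where $Z$ and $Z'$ are the $m$th tensor powers of the two bracketed factors. Their norms are at most $e^{|t|\|G_\xi\|}+o(1)$.

In the state $\sigma_m$, the means of $Z$ and $Z'$ tend to $e^{t\lambda(\xi)}$. The means of $Z^\dagger Z$ and $Z'Z'^\dagger$ tend to $|e^{t\lambda(\xi)}|^2$. It follows that
$$\|(e^{t\partial}-e^{t\lambda(\xi)})V_\xi\,\sigma_m^{1/2}\|_2\to0,\qquad\|\sigma_m^{1/2}\,(e^{t\partial}-e^{t\lambda(\xi)})V_\xi\|_2\to0 .$$
By Cauchy's formula in $t$, the operator $T_j$ may therefore be replaced by $\int V_\xi\,d\nu_j$ in both Hilbert–Schmidt norms of the lemma and in $\operatorname{Tr}\sigma_mT_0$, at a cost of $o(1)$.

Cauchy's estimate on the circle $|t|=k/\varrho$ also gives, for $i\le k$ and large $n$,
$$\|\partial^iV_\xi\|\le i!\,(\varrho/k)^i\,e^{C\varrho^2+Ck}\le C^k\varrho^i .$$
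Thus $\|T_j\|\le C^k\varrho^{-j}\le(C/\eta)^k/\sqrt{j!}$.

Finally, a second-order expansion on each copy gives
$$\operatorname{Tr}\sigma_mV_\xi\to1,\qquad\operatorname{Tr}\sigma_mV_\xi^\dagger V_{\xi'}\to e^{\langle\iota(\xi),\iota(\xi')\rangle},\qquad \iota(\xi)=iL(\xi)\sigma^{1/2}.$$
Therefore $\operatorname{Tr}\sigma_mT_0\to1$, and
$$\|T_j\sigma_m^{1/2}\|_2^2\to\sum_{d\ge0}\frac1{d!}\Bigl\|\int\iota(\xi)^{\otimes d}\,d\nu_j\Bigr\|^2 .$$
By Eq. (C.3), the only nonzero term with $d\le k+j$ is the term $d=j$. It equals $\|L^\dagger\sigma^{1/2}\|_2^{2j}/j!=\alpha'^j/j!$. For small $\eta$, Lemma A.5(b) controls the remaining terms, and
$$\lim_n\|T_j\sigma_m^{1/2}\|_2\le\frac{\alpha'^{\,j/2}+\delta^k}{\sqrt{j!}}\le\frac{2\alpha_1'^{\,j/2}}{\sqrt{j!}}.$$
The same argument with $\iota(\xi)=i\sigma^{1/2}L(\xi)$ bounds $\|\sigma_m^{1/2}T_j\|_2$, with $\alpha$ in place of $\alpha'$. Fixing $\eta$ fixes $C_*$. ∎

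### 3. Proof of Theorem 1(ii)

Let $k$ satisfy
$$\sqrt{2\epsilon}\;C_*^k\le\delta^k, \tag{C.4}$$
and take $n$ large enough for Eq. (C.2) and Lemma C.1. Let $\mathcal E$ be any covariant operation with success probability $p>0$, output $\omega$ and error at most $\epsilon$. Define
$$u_j=\frac1p\langle\psi_n,\mathcal E^*(T_j)H_j(W)\psi_n\rangle,\qquad v_j=\frac1p\langle\psi_n,H_j(W)\mathcal E^*(T_j)\psi_n\rangle .$$

*Growth bounds.* Since $\mathcal E^*$ is completely positive and subunital, the Schwarz inequality gives
$$\|\mathcal E^*(T_j)^\dagger\psi_n\|^2\le p\operatorname{Tr}\omega T_jT_j^\dagger\le p\bigl(\|\sigma_m^{1/2}T_j\|_2^2+2\epsilon\|T_j\|^2\bigr)\le\frac{16p\,\alpha_1^j}{j!}.$$
Similarly, $\|\mathcal E^*(T_j)\psi_n\|^2\le16p\,\alpha_1'^{\,j}/j!$. Also $u_0=\operatorname{Tr}\omega T_0$, and $2\epsilon\|T_0\|\le\frac14$ by Eq. (C.4). With Eq. (C.2), we obtain
$$|u_0|\ge\tfrac12,\qquad|u_j|\le\frac{4\Gamma_1^j}{\sqrt p},\qquad|v_j|\le\frac{4\Gamma_2^j}{\sqrt p}. \tag{C.5}$$

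*An exact relation.* The part of $W$ involving $Y$ acts on the purifying system. Covariance therefore gives $[W,\mathcal E^*(T)]=\mathcal E^*(\partial T)$. For any polynomial $f$ and operator $S$,
$$f(W)S=\sum_i\frac1{i!}\operatorname{ad}_W^i(S)\,f^{(i)}(W).$$
Since $H_j'=jH_{j-1}$, it follows that
$$v_j=\sum_{i=0}^j\binom ji c^{\,i}u_{j-i}.$$
Equivalently, the linear functional $\mathfrak L$ on polynomials of degree at most $k$ defined by $\mathfrak L(x^j)=u_j$ also satisfies $\mathfrak L((x+c)^j)=v_j$.

*Separation.* By Eq. (C.1), the closed discs $\{|x|\le\Gamma_1\}$ and $\{|x+c|\le\Gamma_2\}$ are disjoint. Runge's theorem [14] gives a polynomial $\pi_0$, of some degree $d_0\ge1$, with $|\pi_0|\le\frac18$ on the first disc and $|1-\pi_0|\le\frac18$ on the second. For an integer $l\ge1$, put
$$S_l(y)=\sum_{i>l}\binom{2l+1}{i}y^i(1-y)^{2l+1-i}.$$
Then $1-S_l(y)=S_l(1-y)$. For $|y|\le\frac18$,
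$$|S_l(y)|\le4^l(1/8)^{l+1}(9/8)^l\le(9/16)^l .$$

Take $k=(2l+1)d_0$ and $\pi=S_l\circ\pi_0$. By Cauchy's estimate, the coefficient of $x^j$ in $\pi$ has modulus at most $(9/16)^l\Gamma_1^{-j}$. Likewise, the coefficient of $(x+c)^j$ in $1-\pi$ has modulus at most $(9/16)^l\Gamma_2^{-j}$. Equation (C.5) now yields
$$\frac12\le|\mathfrak L(1)|\le|\mathfrak L(\pi)|+|\mathfrak L(1-\pi)|\le\frac{8(k+1)(9/16)^l}{\sqrt p}.$$
Hence $p\le256(k+1)^2(9/16)^{2l}$.

The largest $l$ allowed by Eq. (C.4) is of order $\ln(1/\epsilon)$. Thus $p\le\epsilon^{\kappa_1}$ for some $\kappa_1>0$ and all small $\epsilon$. The required size of $n$ does not depend on $\mathcal E$, which proves (ii). ∎

## D. Direct part

If $\sigma$ is invariant under $G$, it can be prepared freely. Otherwise, the symmetry-subgroup condition ensures that neither state is maximally mixed. Given $r<R_{\rm RLD}$, fix $r<r_1<r_2<R_{\rm RLD}$, so that $J_\rho\ge r_2J_\sigma$.

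Let $\Phi_u=e^{iK(u)}\Phi e^{-iK(u)}$ be the Gaussian model of $\rho$ from Fact A.2, on a bosonic system $A$. Let $\Psi$ be a centered Gaussian purification of $\Phi$ on $AB$.

### 1. A purification formula

Let $\mathcal V_A$ and $\mathcal V_B$ be the spaces of complex linear combinations of the quadratures of $A$ and $B$. The following lemma extends to all $q$, for Gaussian models, the familiar minimization of the symmetric QFI over purifications [15].

**Lemma D.1.** *Let $\Xi$ be any centered pure Gaussian state on $AB$. The shift model generated by $K$ from its marginal on $A$ has QFI*
$$F^q(z)=\min_{w\in K(z)+\mathcal V_B}\Bigl(\frac{\|w\Xi\|^2}{1-q}+\frac{\|w^\dagger\Xi\|^2}{q}\Bigr). \tag{D.1}$$

*Proof.* Give $\mathcal V_A\oplus\mathcal V_B$ the norm
$$\|\ell\|_q^2=(1-q)\|\ell\Xi\|^2+q\|\ell^\dagger\Xi\|^2 .$$
Every antilinear functional on this space has the form $\ell\mapsto[\ell^\dagger,w]$ for a unique $w$. Expanding $\ell$ and $w$ in ladder operators for which $\Xi$ is the vacuum shows that the squared norm of this functional is the bracket in Eq. (D.1).

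The functional agrees with $\ell\mapsto[\ell^\dagger,K(z)]$ on $\mathcal V_A$ exactly when $w-K(z)\in\mathcal V_B$. By Eq. (A.1), the squared norm of that restriction is $F^q(z)$. The Hahn–Banach theorem gives the claim. ∎

Apply the lemma to $\Psi$ and use Eq. (2). For $w\in K(z)+\mathcal V_B$, we obtain
$$w\Psi=0\ \Rightarrow\ J_\rho(z)\le\|w^\dagger\Psi\|^2,\qquad w^\dagger\Psi=0\ \Rightarrow\ J_\rho(\bar z)\le\|w\Psi\|^2. \tag{D.2}$$

### 2. A squeezed state that satisfies every constraint

Regard $\Psi$ as the vacuum of a Fock space over a finite-dimensional complex space $\mathfrak h$. The real linear observables on $AB$ are $\phi(v)=\hat a(v)+\hat a^\dagger(v)$ with $v\in\mathfrak h$. They satisfy
$$[\phi(v),\phi(v')]=2i\operatorname{Im}\langle v,v'\rangle .$$
Define two real subspaces of $\mathfrak h$:
$$\mathcal N=\{v:\phi(v)\in\mathcal V_A\text{ and }[\phi(v),K(u)]=0\text{ for all }u\},$$
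$$\mathcal W=\{v:\phi(v)\in K(\mathbb R^{\dim G})+\mathcal V_B\}.$$
Each is the symplectic complement of the other.

Let $\mathfrak h_1$ be the complex span of $\mathcal N$, and let $\mathfrak h_0=\mathfrak h_1^\perp$. A vector $v$ is orthogonal to $\mathcal N$ exactly when both $v$ and $iv$ lie in $\mathcal W$. Hence $\mathfrak h_0=\mathcal W\cap i\mathcal W$. With $\mathcal W_1=\mathcal W\cap\mathfrak h_1$, we have
$$\mathcal W=\mathfrak h_0\oplus\mathcal W_1,\qquad \mathcal W_1\cap i\mathcal W_1=\{0\}. \tag{D.3}$$

**Lemma D.2.** *There is a product $\Omega$ of squeezed vacua on $\mathfrak h_1$ with the following property. Let $\tilde\Psi$ equal the vacuum on $\mathfrak h_0$ and $\Omega$ on $\mathfrak h_1$. Then the shift model generated by $K$ from $\tilde\Phi=\operatorname{Tr}_B|\tilde\Psi\rangle\langle\tilde\Psi|$ satisfies $F^q_{\tilde\Phi}\ge r_1F^q_\sigma$ for all $0<q<1$.*

*Proof.* We first find an orthonormal basis $\{e_j\}$ of $\mathfrak h_1$ whose real span meets $\mathcal W_1$ only in zero. Start from any orthonormal basis. Let the columns of a matrix $E$ be the coordinates of a real basis of $\mathcal W_1$. By Eq. (D.3), $E$ has full column rank over $\mathbb C$. So does $E-\zeta\bar E$ for all but finitely many $\zeta\in\mathbb C$.

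If $x$ is real and $Ex$ is $e^{i\theta}$ times a real vector, then $(E-e^{2i\theta}\bar E)x=0$. Multiplying the initial basis by a generic phase $e^{i\theta}$ therefore gives the desired basis.

Let $\Omega$ be the product of squeezed vacua in which $\phi(e_j)$ has variance $1/t$ and $\phi(ie_j)$ has variance $t$. By the choice of basis, there is $c_0>0$, independent of $t$, such that $\|\phi(v)\Omega\|^2\ge c_0t\|v\|^2$ for all $v\in\mathcal W_1$.

For $w_3=\phi(v)+i\phi(v')$ with $v,v'\in\mathcal W_1$, put $|w_3|^2=\|v\|^2+\|v'\|^2$. The commutation relation gives
$$\min\{\|w_3\Omega\|^2,\ \|w_3^\dagger\Omega\|^2\}\ge(c_0t-1)|w_3|^2. \tag{D.4}$$

Now take any $w\in K(z)+\mathcal V_B$. By Eq. (D.3), we can write $w=w_1+w_2+w_3$. Here $w_1$ is an annihilation operator on $\mathfrak h_0$, $w_2$ is a creation operator on $\mathfrak h_0$, and $w_3$ is as above. Each summand lies in the complex span of $\phi(\mathcal W)$.

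We can therefore choose $z=z_1+z_2+z_3$ with $w_i\in K(z_i)+\mathcal V_B$. To do so, select $z_2$ and $z_3$ with a fixed linear right inverse of $K$ on its range, and set $z_1=z-z_2-z_3$. This ensures $|z_3|\le C|w_3|$.

Since $F^q_\sigma$ is a positive semidefinite quadratic form and $r_1<r_2$,
$$r_1F^q_\sigma(z)\le r_2F^q_\sigma(z_1+z_2)+CF^q_\sigma(z_3).$$
Use Eqs. (3) and (4), the inequality $J_\rho\ge r_2J_\sigma$, and Eq. (D.2). They give
$$r_1F^q_\sigma(z)\le\frac{\|w_1^\dagger\Psi\|^2}{q}+\frac{\|w_2\Psi\|^2}{1-q}+\frac{C'|w_3|^2}{q(1-q)}, \tag{D.5}$$
where $C'$ is independent of $q$, $t$, $z$ and $w$.

The product form of $\tilde\Psi$ gives
$$\|w\tilde\Psi\|^2=\|w_2\Psi\|^2+\|w_3\Omega\|^2,\qquad\|w^\dagger\tilde\Psi\|^2=\|w_1^\dagger\Psi\|^2+\|w_3^\dagger\Omega\|^2 .$$
Fix $t$ with $c_0t-1\ge C'$. By Eq. (D.4), the right side of Eq. (D.5) is then at most
$$\frac{\|w\tilde\Psi\|^2}{1-q}+\frac{\|w^\dagger\tilde\Psi\|^2}{q}.$$
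Minimizing over $w$ and applying Lemma D.1 completes the proof. ∎

### 3. A bounded invariant filter

**Lemma D.3.** *There are constants $C\ge1$ and $0<\vartheta<1$ such that, for every $k\ge1$, some operator $M$ on $A$ commutes with all $e^{iK(u)}$ and satisfies*
$$\|M\|\le C^k,\qquad\|M\Psi-\tilde\Psi\|\le C\vartheta^k .$$

*Proof.* If $\mathcal N=\{0\}$, take $M=I$. Otherwise, let $\xi\mapsto v(\xi)$ be a linear isomorphism from $\mathbb R^N$ to $\mathcal N$. Put $\iota(\xi)=iv(\xi)$ and
$$V_\xi=e^{\|v(\xi)\|^2/2}\,e^{i\phi(v(\xi))}.$$
These operators act on $A$ and commute with every $e^{iK(u)}$. They satisfy
$$V_\xi\Psi=\bigoplus_{d\ge0}\frac{\iota(\xi)^{\otimes d}}{\sqrt{d!}} .$$
The complex-linear extension of $\iota$ maps $\mathbb C^N$ onto $\mathfrak h_1$. Let $\iota^+$ be a linear right inverse.

The $j$-particle component $\tilde\Psi_j$ of $\tilde\Psi$ is a symmetric tensor in $\mathfrak h_1^{\otimes j}$. Its norm decays exponentially in $j$, because $\Omega$ is a finite product of squeezed vacua.

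For $0\le j\le k$, apply Lemma A.5(a) with $\varrho=\eta\sqrt k$ and $f=\sqrt{j!}\,(\iota^+)^{\otimes j}\tilde\Psi_j$. This gives measures $\nu_j$ with $\|\nu_j\|\le\sqrt{j!}\,C_0^k\varrho^{-j}$, where $C_0$ does not depend on $\eta$. Define
$$M=\sum_{j=0}^k\int V_\xi\,d\nu_j .$$

The components of $M\Psi$ with at most $k$ particles equal those of $\tilde\Psi$. The components with $k+1$ to $2k$ particles vanish. Fix $\eta\le1$ small enough for Lemma A.5(b) with $\delta=\frac12$, and apply that lemma to each $\nu_j/\sqrt{j!}$. The remaining components then have total norm at most $(k+1)2^{-k}$. This proves the approximation bound.

Finally, $\|V_\xi\|\le e^{Ck}$ on the cube, and $\sqrt{j!}\,\varrho^{-j}\le\eta^{-k}$. Hence $\|M\|\le C^k$. ∎

### 4. Proof of Theorem 1(iii)

Choose $k=O(\ln(1/\epsilon))$ such that $\|M\Psi-\tilde\Psi\|\le\epsilon/6$, and put $p_0=C^{-2k}$, with $C$ as in Lemma D.3. Since $M$ commutes with the shifts,
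$$\|M\Phi_uM^\dagger-\tilde\Phi_u\|_1\le\epsilon/2\qquad\text{for all }u.$$

By Lemma D.2 and Fact A.3, a channel $\Lambda_0$ maps $\tilde\Phi_u$ to $\Phi^\sigma_{\sqrt{r_1}u}$ for all $u$. The map $\Lambda=p_0\Lambda_0(M\cdot M^\dagger)$ is completely positive and trace nonincreasing. It satisfies
$$\bigl\|\Lambda(\Phi_u)-p_0\Phi^\sigma_{\sqrt{r_1}u}\bigr\|_1\le p_0\epsilon/2\qquad\text{for all }u. \tag{D.6}$$

We transfer this map to finite $n$ by the estimate-and-convert method of Refs. [1, 2]. Fix $0<\gamma'<\gamma<1/12$, and put $n'=n-\lceil n^{1-\gamma'}\rceil$. Composing $\Lambda$ with the channels of Fact A.2 gives trace-nonincreasing maps $\Lambda_{n'}$ such that
$$\Bigl\|\Lambda_{n'}\bigl(\mathcal U_{g(u/\sqrt{n'})}(\rho)^{\otimes n'}\bigr)-p_0\,\mathcal U'_{g(u/\sqrt{n'})}(\sigma)^{\otimes\lfloor r_1n'\rfloor}\Bigr\|_1\le\frac{p_0\epsilon}2+o(1),$$
uniformly for $|u|\le n'^\gamma$.

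Given $\mathcal U_g(\rho)^{\otimes n}$, measure $n-n'$ copies as in Fact A.4. The adjoint action of $G$ is bounded. Hence, with probability $1-o(1)$ uniformly in $g$,
$$\mathcal U_g(\rho)=\mathcal U_{\hat g}\,\mathcal U_{g(u/\sqrt{n'})}(\rho)\qquad\text{for some }|u|\le n'^\gamma .$$
By the symmetry-subgroup condition, the same identity then holds for $\sigma$.

Rotate the remaining copies by $\hat g^{-1}$, apply $\Lambda_{n'}$, and rotate the outputs by $\hat g$. Keep $m=\lfloor rn\rfloor$ outputs, which is possible for large $n$ because $r<r_1$. The resulting trace-nonincreasing map $\tilde{\mathcal E}_n$ satisfies
$$\sup_g\bigl\|\tilde{\mathcal E}_n(\mathcal U_g(\rho)^{\otimes n})-p_0\,\mathcal U_g'(\sigma)^{\otimes m}\bigr\|_1\le p_0\epsilon/2+o(1).$$

The Haar average
$$\mathcal E_n=\int_G\mathcal U'^{\otimes m}_{g^{-1}}\circ\tilde{\mathcal E}_n\circ\mathcal U_g^{\otimes n}\,dg$$
is a covariant operation. Since $p_0$ does not depend on $n$, for large $n$ it obeys
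$$\|\mathcal E_n(\rho^{\otimes n})-p_0\sigma^{\otimes m}\|_1\le\tfrac23p_0\epsilon .$$
Its success probability is therefore at least $p_0/3$, and its error is at most $\epsilon$. As $k=O(\ln(1/\epsilon))$, we have $p_0/3\ge\epsilon^{\kappa_2}$ for some $\kappa_2>0$ and all small $\epsilon$. This proves (iii) and completes the proof of Theorem 1. ∎
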